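\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\def\Pr{\mathop{\rm Pr}\nolimits}
\def\CC{{\cal C}}
\def\V{{\mathbf V}}
\def\X{{\mathbf X}}
\def\Y{{\mathbf Y}}
\def\E{{\mathbf E}}
\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\z{{\mathbf z}}
\def\s{{\mathbf s}}
\def\bv{{\mathbf v}}
\def\br{{\mathbf r}}
\def\bb{{\mathbf b}}

\title{On the Undecidability of Causal Effect Identifiability\\ Under State Constraints Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The do-calculus is complete for identifying causal effects when nothing is known about the states of hidden variables. In semi-Markovian graphs, it remains complete when these states are known. We show that this fails once a single hidden variable may have more than two children. Knowing only that one hidden variable is binary can make a causal effect identifiable, at every positive distribution and with no rank or genericity assumption, although the do-calculus cannot identify it. We then prove that identifiability is undecidable when the only knowledge beyond the causal graph is that some variables are binary. No context-specific independencies are used. When all variables are binary, the problem is coNEXP-hard. We finally show that the problem is decidable if the states of all observed variables, or of all hidden variables, are known.
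\end{abstract}

\section{Introduction}
A causal effect is \emph{identifiable} when a causal graph and an observational distribution leave only one possible value for it~\citep{pearl09}. The classical form of this problem is solved. The \textsc{identify} and \textsc{id} algorithms decide it in polynomial time, and the do-calculus derives a formula for every identifiable effect~\citep{tian03,huang06,shpitser06}. These results allow hidden variables to have any number of states.

Later work asks whether complete methods also exist when more is known. \citet{tikka19} gave a sound calculus for binary variables with context-specific independencies (CSIs), proved that deciding unidentifiability is NP-hard, and left completeness open. \citet{mokhtarian22} obtained a complete algorithm for CSIs whose contexts are observed roots. \citet{chen25a} formulated identifiability under general constraints. \citet{chen25b} then studied \emph{state constraints}, which specify the states of some variables. They showed that these constraints help in combination with CSIs and gave a sound algorithm for the combination. They also proved that state constraints alone change nothing in a semi-Markovian graph, in which each hidden variable is a root with two children. For other graphs, a known number of hidden states can identify an effect under rank conditions or for generic parameters~\citep{kuroki14,allman15,miao18}. Such results exclude exceptional distributions, whereas the standard definition of identifiability ranges over all positive ones.

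We show in this paper that state constraints alone can create identifiability in the standard sense, and that they already rule out any complete method. The same is therefore true of every richer constraint language that includes them. The obstacle appears at the smallest possible departure from semi-Markovian graphs: one hidden root with more than two children.

Two other lines of work are close to ours. \citet{kivva26} proved that the do-calculus is incomplete when the data consist of several marginal distributions. Our data are the usual single joint distribution. \citet{li21} proved that conditional independence implication with a binary constraint is undecidable, and \citet{makowski24} proved coNEXP-hardness for bounded cardinalities. We borrow from Li the use of periodic tilings and the idea of obtaining a torus from two finite cycles. In those problems the input may list arbitrary independence statements. Here the input is one DAG, so all structure must be forced by the requirement that two models agree on the observed variables.

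Section~\ref{sec:def} defines the problem. Section~\ref{sec:one} shows that one binary hidden variable makes the do-calculus incomplete, and introduces the graphs used throughout. Section~\ref{sec:test} establishes undecidability, hardness for binary networks, and the decidable cases. Section~\ref{sec:conc} concludes. Proofs are given in Appendix~\ref{app:proofs}.

\section{Identifiability Under State Constraints}
\label{sec:def}
Let $G$ be a DAG with observed variables $\V$, which include disjoint treatments $\X$ and outcomes $\Y$. The remaining variables are hidden. A set $\CC$ of \emph{state constraints} prescribes a finite set of states for some of the variables. A \emph{model} assigns to each variable a finite nonempty set of states, in agreement with $\CC$, and a conditional probability table (CPT) $\theta$. The product of the CPTs is the distribution $\Pr$. The interventional distribution $\Pr_\x$ is obtained by dropping the CPTs of $\X$ and fixing $\X=\x$.

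\begin{definition}[\citealp{chen25a,chen25b}]
The causal effect $\Pr_\x(\y)$ is \underline{identifiable} wrt $\langle G,\V,\CC\rangle$ if any two models with the same strictly positive $\Pr(\V)$ have the same $\Pr_\x(\y)$. The effect $\Pr_\X(\Y)$ is identifiable if this holds for all $\x,\y$.
\end{definition}

State constraints are invariant under permuting the states of a variable. Hence the state-based and variable-based notions coincide here, and our results apply to both. We call a graph \emph{almost semi-Markovian} if all its hidden variables are roots and all but one of them have exactly two children.

\section{The Impact of One Binary Variable on Identifiability}
\label{sec:one}
Our first result separates identifiability under state constraints from classical identifiability.

\begin{theorem}
\label{thm:sep}
There is an almost semi-Markovian graph $G$ with a hidden variable $U$ such that $\Pr_\X(Y)$ is unidentifiable wrt $\langle G,\V,\emptyset\rangle$ but identifiable wrt $\langle G,\V,\{U\text{ is binary}\}\rangle$.
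\end{theorem}

The \textsc{id} algorithm and the do-calculus fail on this effect, since they are sound for arbitrary hidden states. Further constraints preserve identifiability, so these methods are also incomplete for networks in which every variable is binary.

All our graphs have the following form.

\begin{definition}
\label{def:ladder}
Let $n\geq1$ and $m=n+10$. The \underline{ladder} with $n$ ports has hidden roots $U$, $W_0$ and $W_k^+,W_k^-$ for $1\leq k\leq m$, and these observed variables:
\begin{center}
\upshape
\begin{tabular}{ll}
\toprule
variable & parents\\
\midrule
$B_0$ & $U,\ W_0$\\
$B_k$, \ $1\leq k\leq m$ & $B_{k-1},\ W_k^+,\ W_k^-$\\
$R_k$, \ $1\leq k\leq m$ & $U,\ W_k^+,\ W_k^-$\\
treatment $X_k$, \ $n<k\leq m$ & $U,\ R_k$\\
treatment $X_{m+1}$ & $U,\ B_m$\\
outcome $Y$ & $W_0$ and all treatments\\
\bottomrule
\end{tabular}
\end{center}
The \underline{ports} are $R_1,\dots,R_n$. An \underline{attachment} is a DAG on new variables: hidden roots, observed non-treatment variables $\mathbf S$, and further treatments. Its observed variables may also have $U$ and ports as parents. Its treatments are parents of $Y$, and it has no other edges into the ladder.
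\end{definition}

Given CPTs for the attachment, let $\Psi^u(\s,\x\mid\br)$ be the distribution of its observed variables when $U=u$ and the ports have states $\br$. Here $\x$ is restricted to the treatments of the attachment.

\begin{definition}
Let $U$ have states $\{0,1\}$ and let $\eta_k$ be a real function of $R_k$ for $1\leq k\leq n$. A parameterization of the attachment \underline{absorbs} $(\eta_1,\dots,\eta_n)$ if there are a treatment $\x$ and a constant $c$ such that, for all $\s$ and $\br$, both probabilities below are positive and
\begin{equation}
\label{eq:absorb}
\log\frac{\Psi^1(\s,\x\mid\br)}{\Psi^0(\s,\x\mid\br)}=c+\sum_{k=1}^n\eta_k(r_k).
\end{equation}
\end{definition}

The next result reduces identifiability, a statement about pairs of models, to this equation in a single model.

\begin{proposition}
\label{prop:ladder}
Consider a ladder with an attachment, and let $U$ be binary.
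\begin{enumerate}
\item[(a)] If two models have the same positive $\Pr(\V)$ and different $\Pr_\x(y)$, then in one of them the attachment absorbs functions $\eta_1,\dots,\eta_n$ that are all nonconstant.
\item[(b)] Let all ladder variables be binary, and fix states for the attachment. Suppose that every tuple $(\eta_1,\dots,\eta_n)$ is absorbed by some positive CPTs. Then there are two models with positive CPTs, the same $\Pr(\V)$ and different $\Pr_\x(y)$.
\end{enumerate}
\end{proposition}

The intuition for part~(a) is as follows. If some pair $(R_k,B_k)$ ignores $U$, the ladder is broken and a classical formula applies. Otherwise the last ten pairs provide enough proxies to recover $U$. The only remaining way to hide the effect is for the likelihood ratio of $U$, computed from the variables between $B_0$ and $Y$, to depend on $B_0$ and on nothing else. Each $R_k$ then contributes a nonconstant term to the logarithm of this ratio, and the attachment must cancel the terms of the ports.

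For Theorem~\ref{thm:sep}, take one port and the following attachment, with indices modulo~$3$. There are hidden roots $T_1,T_2,T_3$. Variable $S_i$ has parents $U,T_i$, and treatment $X_i'$ has parents $T_i,S_{i-1}$. The port $R_1$ is an additional parent of $X_1'$. Once $X_i'$ is fixed, $T_i$ carries information from $S_{i-1}$ to $S_i$, so the attachment behaves like a directed triangle.\footnote{Simulating cyclic dependence by conditioning in an acyclic model is known as post-selected teleportation; see \citet{ferradini25}.} We show in the appendix that this triangle absorbs only constants.

\section{Testing Identifiability Under State Constraints}
\label{sec:test}
We now state our main results. Both remain true if all CPT entries are required to be positive.

\begin{theorem}
\label{thm:undec}
Identifiability of $\Pr_\X(Y)$ wrt $\langle G,\V,\CC\rangle$ is undecidable. This holds even when $G$ is almost semi-Markovian and $\CC$ only declares certain variables to be binary. One may further require either that $\CC$ mentions only hidden variables, or that it mentions all but eight variables.
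\end{theorem}

\begin{theorem}
\label{thm:nexp}
When all variables are binary, identifiability is in EXPSPACE and is coNEXP-hard under polynomial-time many-one reductions, even for almost semi-Markovian graphs.
\end{theorem}

By the time hierarchy theorem, no polynomial-time algorithm decides identifiability in binary networks. The setting of \citet{tikka19} has binary variables and a positive joint distribution. Theorem~\ref{thm:nexp} thus raises their lower bound for unidentifiability from NP to NEXP, and does so with an empty set of CSIs.

\subsection{Scoped Systems}
Both theorems come from one reduction. Its source is a Boolean constraint problem in which each unknown may depend only on some coordinates. In a product of sets, an \emph{$a$-line} is obtained by letting coordinate $a$ vary while the other coordinates are fixed.

\begin{definition}
A \underline{scoped system} consists of a finite index set $D$, Boolean symbols $F_1,\dots,F_q$ with scopes $A_1,\dots,A_q\subseteq D$, a propositional formula $\Phi$ in these symbols, and for each $a\in D$ a symbol called the \underline{guard} of $a$. A \underline{solution} on finite nonempty sets $(\Omega_a)_{a\in D}$ interprets each $F_j$ as a Boolean function of $z\in\prod_a\Omega_a$ such that: (i) $F_j$ depends only on $z_{A_j}$; (ii) $\Phi$ holds at every $z$; and (iii) the guard of each $a$ is nonconstant on every $a$-line.
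\end{definition}

\begin{proposition}
\label{prop:scoped}
It is undecidable whether a scoped system with $|D|=4$ has a solution. For unrestricted $D$, it is NEXP-hard to decide whether a scoped system has a solution with all $|\Omega_a|=2$.
\end{proposition}

We use scoped systems in the form of colorings. The standard reduction from satisfiability to $3$-coloring~\citep{garey76} builds, in polynomial time, a connected simple graph $\Gamma$ of minimum degree at least two. It contains a triangle $o,v_{\rm true},v_{\rm false}$ and vertices $v_1,\dots,v_q$ adjacent to $o$. A proper $3$-coloring of these vertices extends to $\Gamma$ iff $\Phi$ holds when $F_j$ is read as ``$v_j$ has the color of $v_{\rm true}$.'' Give each vertex $v$ a scope $A(v)$: this is $\emptyset$ on the triangle, $A_j$ for $v_j$, and $D$ otherwise. Let $g(a)$ be the vertex of the guard of $a$.

A solution on $(\Omega_a)$ then exists iff $\Gamma$ has a \emph{scoped coloring}. This is a proper $3$-coloring for each $z$ such that the color of $v$ depends only on $z_{A(v)}$, and the color of $g(a)$ is nonconstant on every $a$-line.

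\subsection{Encoding Scoped Systems in Causal Graphs}
\label{ssec:encode}
Call the vertices of $\Gamma$ \emph{main}. Add a \emph{pendant} vertex $\hat v$ adjacent only to $v$, for each main $v$. Add each $a\in D$ as an \emph{index} vertex adjacent to $o$ and $g(a)$. Call the resulting simple graph $\Gamma^+$, and let $C$ be its set of main and pendant vertices. Define
\[
I_v=D,\qquad I_{\hat v}=A(v),\qquad I_a=D\setminus\{a\}.
\]
We use a ladder with two ports for each edge of $\Gamma^+$. For each vertex $i$, the attachment has hidden roots $H_i$ and $T_i$. When $i\in C$, the symbol $T_i$ stands for a pair of hidden roots with the same children. The observed variables are:
\begin{center}
\begin{tabular}{ll}
\toprule
variable & parents\\
\midrule
$S_i$ & $U,\ H_i,\ T_i$\\
treatment $X_i'$ & $H_i$; the ports of the edges at $i$; $S_a$ for $a\in I_i$\\
treatment $X_i''$ & $T_i$; $S_j$ for $j\in C\setminus\{i\}$; $S_a$ for $a\in I_i$\\
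treatment $X^*$ & $U$; all $S_i$\\
\bottomrule
\end{tabular}
\end{center}
The causal graph is acyclic, almost semi-Markovian and computable in polynomial time.

\begin{proposition}
\label{prop:encode}
Let $U$ and all $H_i$ be binary.
\begin{enumerate}
\item[(a)] If a parameterization of this attachment absorbs functions that are all nonconstant, then the scoped system has a solution in which $\Omega_a$ is the set of states of $S_a$.
\item[(b)] If the system has a solution on $(\Omega_a)$, then every tuple of functions is absorbed by some positive CPTs. In these, $S_a$ has states $\Omega_a$ and $T_a$ has $2^{|\Omega_a|}-2$ states for $a\in D$, and all other attachment variables are binary.
\end{enumerate}
\end{proposition}

The colors arise as follows. The ports reach $S_i$ only through the posterior probability of the binary variable $H_i$, which is a single number. This prevents a vertex from cancelling the term of an edge by itself. It also forces each main vertex to contribute a fixed function of its ports, multiplied by $-1$, $0$ or $1$ according to the states of the variables $S_j$. Up to sign, only three patterns of multipliers turn out to be possible: $(1,0)$, $(0,1)$ and $(1,-1)$. Two adjacent vertices can cancel the term of their edge exactly when their patterns differ.

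\subsection{Decidable Cases}
The eight unconstrained variables in Theorem~\ref{thm:undec} are four observed and four hidden ones. Both kinds are needed.

\begin{theorem}
\label{thm:dec}
Identifiability under state constraints is decidable, for arbitrary DAGs, if all observed variables are constrained or if all hidden variables are constrained. In general, the unidentifiable instances are recursively enumerable.
\end{theorem}

\begin{corollary}
\label{cor:calculus}
No calculus whose derivations can be checked by an algorithm is sound and complete for identifiability under state constraints, with or without CSIs.
\end{corollary}

\section{Conclusion}
\label{sec:conc}
We showed that state constraints alone can identify effects beyond the reach of the do-calculus, and that no algorithm or calculus captures all such effects. One hidden variable with more than two children separates this situation from the polynomial-time semi-Markovian case. Complete methods must therefore restrict the graph, or constrain all observed or all hidden variables. Our constructions use many treatments and rely on certain hidden variables having exactly two states. We leave open the cases of a single treatment and of constraints that always allow at least three states, as well as the exact complexity for binary networks.

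\appendix
\section{Statements and Proofs}
\label{app:proofs}
We use two standard facts.

\emph{Additivity.} Suppose that a sum of functions vanishes on a product of sets. If two variables occur together in only one summand, then the mixed second differences of that summand in these two variables vanish. If this holds for every pair of its variables, the summand is a sum of univariate functions.

\emph{Kruskal's theorem for two terms}~\citep{kruskal77}. Suppose that each of the pairs of vectors $(p_0,p_1)$, $(q_0,q_1)$ and $(r_0,r_1)$ is linearly independent. Then $p_0\otimes q_0\otimes r_0+p_1\otimes q_1\otimes r_1$ has only one decomposition into two rank-one tensors, up to their order.

\subsection{The Ladder}
Write $w$ for a state of $W_0$ in the first formula below, and for a joint state of $(W_k^+,W_k^-)$ in the second:
\begin{align*}
Q_0^u(b_0,y\mid\x)&=\sum_w\Pr(w)\,\theta(b_0\mid u,w)\,\theta(y\mid\x,w),\\
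Q_k^u(r_k,b_k\mid b_{k-1})&=\sum_w\Pr(w)\,\theta(r_k\mid u,w)\,\theta(b_k\mid b_{k-1},w).
\end{align*}
Let $\z$ instantiate the observed variables other than $B_0$, $Y$ and $\X$. Then
\begin{equation}
\label{eq:factor}
\Pr(u,\bv)=\Pr(u)\,Q_0^u(b_0,y\mid\x)\,L^u(\z,\x\mid b_0),
\end{equation}
where
\[
L^u=\Psi^u(\s,\x\mid\br)\;\theta(x_{m+1}\mid u,b_m)\prod_{k=n+1}^m\theta(x_k\mid u,r_k)\prod_{k=1}^mQ_k^u(r_k,b_k\mid b_{k-1}).
\]
For $k\geq 1$, the definitions give
\begin{equation}
\label{eq:margins}
\sum_{b_0}Q_0^u=\Pr_\x(y),\qquad
\sum_{b_k}Q_k^u=\Pr(r_k\mid u),\qquad
\sum_{r_k}Q_k^u=\Pr(b_k\mid b_{k-1}).
\end{equation}
The second sum does not depend on $b_{k-1}$. The first and third do not depend on $u$.

\begin{proof}[Proof of Proposition~\ref{prop:ladder}(a)]
Let $\Pr$ and $\Pr'$ be the two models. We may assume that both states of $U$ have positive probability in each. If one state has probability zero, give it the CPT rows of the other state and make $U$ uniform. Call $k\in\{1,\dots,m\}$ \emph{active} in a model if $Q_k^0\neq Q_k^1$.

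\medskip\noindent\emph{Step 1: each $k$ is active in at least one model.}
Suppose $k$ is inactive in a model. Then $Q_k^0=Q_k^1=\Pr(r_k,b_k\mid b_{k-1})>0$. Divide $\Pr(\bv)$ by this quantity and sum over $b_{k-1},b_{k-2},\dots,b_0$, in that order. By \eqref{eq:factor} and \eqref{eq:margins}, the result is $\Pr_\x(y)$ times a positive factor that does not depend on $y$. Normalizing over $y$ expresses $\Pr_\x(y)$ by a formula in $\Pr(\V)$ that depends only on $k$. So $k$ cannot be inactive in both models.

\medskip\noindent\emph{Step 2: after relabeling $U$, the models agree on $\{U\}\cup\V\setminus\{Y\}$.}
Let $\bb=(b_{n+1},\dots,b_m)$. Divide the other observed variables, except $Y$, into blocks. Put $\E_k=\{R_k,X_k\}$ for $n+2\leq k\leq m$ and $\E_{m+1}=\{X_{m+1}\}$, and let $\E_{n+1}$ contain the rest. Summing \eqref{eq:factor} over $y$ gives
\begin{equation}
\label{eq:blocks}
\Pr(\bb)\,\Pr(u,\mathbf e_{n+1}\mid b_{n+1})\,\Pr(\mathbf e_{m+1}\mid u,b_m)\prod_{k=n+2}^m\Pr(\mathbf e_k\mid u,b_{k-1},b_k).
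\end{equation}
Thus the blocks are independent given $(u,\bb)$. Also $\Pr(u\mid\bb)>0$, because $\Pr(u,b_0,\dots,b_m)=\Pr(u,b_0)\prod_k\Pr(b_k\mid b_{k-1})$ and all transition probabilities are positive.

By Step~1, three of the five indices $n+2,n+4,\dots,n+10$ are active in the same model, say $\Pr$. For each of these three $k$, choose values of $(b_{k-1},b_k)$ at which the distributions $\Pr(R_k\mid u,b_{k-1},b_k)$, $u=0,1$, differ. They are then linearly independent. The three pairs of variables are disjoint, so some $\bb$ contains all the chosen values. Apply Kruskal's theorem to the joint distribution of the three $R_k$ given this $\bb$. After relabeling $U$ in $\Pr'$, the models have the same $\Pr(R_k\mid u,b_{k-1},b_k)$ at the chosen values, for all three $k$.

Now take any block $\E_j$. Its factor in \eqref{eq:blocks} involves at most two coordinates of $\bb$, and we give them arbitrary values. One of the three pairs $(B_{k-1},B_k)$ avoids these coordinates, and in particular $k\neq j$. Extend to a $\bb$ that gives this pair its chosen values. In both models,
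\[
\Pr(\mathbf e_j,r_k\mid\bb)=\sum_u\Pr(u,\mathbf e_j\mid\bb)\,\Pr(r_k\mid u,b_{k-1},b_k).
\]
By linear independence, the models have the same $\Pr(u,\mathbf e_j\mid\bb)$. Hence every factor in \eqref{eq:blocks} agrees.

\medskip\noindent\emph{Step 3: there are two states of $B_0$ at which $L^1/L^0$ equals two different constants.}
Fix $\x,y$ with $d=\Pr_\x(y)-\Pr'_\x(y)\neq0$. Write $L^u_{b_0}$ for the function $\z\mapsto L^u(\z,\x\mid b_0)$ in the model $\Pr$, and put
\[
\Delta(b_0,u)=\Pr(u)\big(Q_0^u(b_0,y\mid\x)-{Q'}_0^{u}(b_0,y\mid\x)\big).
\]
If $\Pr(u,b_0)>0$, the models have the same $L^u_{b_0}$ by Step~2. Otherwise $Q_0^u(b_0,y\mid\x)=0$ in both. So \eqref{eq:factor} and \eqref{eq:margins} give
\begin{equation}
\label{eq:delta}
\Delta(b_0,0)L^0_{b_0}+\Delta(b_0,1)L^1_{b_0}=0,\qquad\sum_{b_0}\Delta(b_0,u)=\Pr(u)\,d\neq0.
\end{equation}

Since CPTs may contain zeros, we first check that no $L^u_{b_0}$ is identically zero. We use two observations. First, $L^0_{b_0}+L^1_{b_0}>0$ everywhere, since $\Pr(\V)>0$. Second, if $L^u_{b_0}>0$ everywhere for one $b_0$, then $L^u_{b_0'}\not\equiv0$ for every $b_0'$. This is because the only factor of $L^u$ that involves $b_0$ is the probability distribution $Q_1^u(\cdot\mid b_0)$.

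Suppose that $L^1_{b_0}\equiv0$; the case $u=0$ is symmetric. Then $L^0_{b_0}>0$ everywhere. Choose $b_0'$ with $\Delta(b_0',0)\neq0$. We have $L^0_{b_0'}\not\equiv0$, so by \eqref{eq:delta} it is a nonzero multiple of $L^1_{b_0'}$. The first observation gives $L^1_{b_0'}>0$ everywhere. The second then gives $L^1_{b_0}\not\equiv0$, a contradiction.

It follows that whenever $\Delta(b_0,\cdot)\neq0$, both of its entries are nonzero, both functions $L^u_{b_0}$ are positive everywhere, and
\begin{equation}
\label{eq:lambda}
L^1_{b_0}=\lambda(b_0)L^0_{b_0},\qquad\lambda(b_0)=-\Delta(b_0,0)/\Delta(b_0,1)>0.
\end{equation}
If all such $b_0$ had the same $\lambda$, then \eqref{eq:delta} would give $\Pr(U{=}0)\,d=-\lambda\Pr(U{=}1)\,d$, which is impossible. From now on, restrict $b_0$ to two such states with different $\lambda$.

\medskip\noindent\emph{Step 4: the attachment absorbs nonconstant functions.}
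Take logarithms in \eqref{eq:lambda} and expand $L^u$ into its factors. No two of $r_k,b_k,b_{k-1}$ occur together outside the term $\log(Q_k^1/Q_k^0)$. By additivity,
\begin{equation}
\label{eq:rung}
Q_k^1(r_k,b_k\mid b_{k-1})=e^{\alpha_k(r_k)+\beta_k(b_k)-\gamma_k(b_{k-1})}\,Q_k^0(r_k,b_k\mid b_{k-1})
\end{equation}
for some functions $\alpha_k,\beta_k,\gamma_k$. Varying $b_0$ alone in \eqref{eq:lambda} shows that $\gamma_1$ is nonconstant. Varying $b_k$ alone shows that $\gamma_{k+1}-\beta_k$ is constant for $1\leq k<m$.

If $\beta_k$ is constant, sum \eqref{eq:rung} over $b_k$. By \eqref{eq:margins}, $\gamma_k$ is then constant. If $\alpha_k$ is constant, sum over $r_k$. By \eqref{eq:margins}, the exponent then vanishes identically, and $\gamma_k$ is again constant. Induction on $k$ now shows that all $\alpha_k,\beta_k,\gamma_k$ are nonconstant. Finally, fix all variables in \eqref{eq:lambda} other than $\s$ and the ports. This gives \eqref{eq:absorb} with $\eta_k=-\alpha_k$.
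\end{proof}

For part~(b), we need a binary solution of \eqref{eq:rung}. We omit the index $k$ and write $b'$ for $b_{k-1}$.

\begin{lemma}
\label{lem:rung}
Let $1<\rho<\omega<\sqrt3$. Let $b',B,W^+,W^-$ take values $\pm1$ and let $R$ take values $0,1$. There are positive CPTs for $W^+,W^-,B,R$ and constants $a_0,a_1>0$ such that
\[
Q^1(r,b\mid b')=a_r\,\omega^{b}\rho^{-b'}\,Q^0(r,b\mid b').
\]
\end{lemma}
\begin{proof}
Put $\xi=\rho^{b'}\omega^{-b}$ and $\zeta(b,b')=(\xi,1/\xi)\in\mathbb R^2$. Since $1<\rho<\omega$, there is a positive distribution $P(b\mid+)$ under which $\mathbb E[\omega^b]=\rho^2\,\mathbb E[\omega^{-b}]$. Let $P(b\mid-)=P(-b\mid+)$. For both values of $b'$, the mean of $\zeta(\cdot,b')$ under $P(\cdot\mid b')$ is $(\kappa,\kappa)$, where $\kappa=(\omega+\omega^{-1})/(\rho+\rho^{-1})$. For any $b,\tilde b$, both coordinates of $\zeta(b,+)+\zeta(\tilde b,-)-(\kappa,\kappa)$ are at least $(\rho+\rho^{-1})/\omega-\kappa$. This is positive because $(\rho+\rho^{-1})^2>4>\omega^2+1$.

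Let $B$ be a copy of $W^{b'}$, flipped with probability $\nu>0$. For small $\nu$, we can choose a positive distribution of $W^{b'}$ so that $B$ has distribution $P(\cdot\mid b')$. We can also solve
\[
\mathbb E[\phi_{b'}(W^{b'})\mid b,b']=\zeta(b,b')\qquad(b=\pm1)
\]
for the two vectors $\phi_{b'}(\pm1)$, since the matrix of this system tends to the identity as $\nu\to0$. Then $\phi_{b'}(W^{b'})$ has mean $(\kappa,\kappa)$, and $\phi_{b'}(w)\to\zeta(w,b')$. For small $\nu$, the random vector
\[
(p,q)=\phi_+(W^+)+\phi_-(W^-)-(\kappa,\kappa)
\]
therefore has positive coordinates. Since $W^+$ and $W^-$ are independent, $\mathbb E[(p,q)\mid b,b']=(\xi,1/\xi)$.

Choose $0<a_0<a_1$ so that all values of $p$ and $1/q$ lie in $(a_0,a_1)$. Let $R=1$ with probability $(p-a_0)/(a_1-a_0)$ if $U=0$, and with probability $a_1(1-a_0q)/(a_1-a_0)$ if $U=1$. These numbers lie in $(0,1)$. Given $(b,b')$, the probabilities of $R=0$ and $R=1$ are
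\[
\frac{(a_1-\xi,\ \xi-a_0)}{a_1-a_0}\quad\text{if }U=0,\qquad
\frac{\big(a_0(a_1-\xi),\ a_1(\xi-a_0)\big)}{\xi\,(a_1-a_0)}\quad\text{if }U=1.
\]
Their ratio is $a_r/\xi$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ladder}(b)]
Choose $1<\rho_0<\dots<\rho_m<\sqrt3$, and apply Lemma~\ref{lem:rung} to each pair $(\rho_{k-1},\rho_k)$. The ratios telescope:
\[
\prod_{k=1}^m\frac{Q_k^1}{Q_k^0}=\rho_0^{-b_0}\rho_m^{b_m}\prod_{k=1}^ma_{k,r_k}.
\]
Let the attachment absorb $\eta_k(r_k)=-\log a_{k,r_k}$ for $k\leq n$. For $n<k\leq m$, choose a positive CPT for $X_k$ with $\theta(x_k\mid1,r_k)/\theta(x_k\mid0,r_k)=1/a_{k,r_k}$ at one state $x_k$. In the same way, let $X_{m+1}$ cancel $\rho_m^{b_m}$. At the resulting treatment $\x$, we have $L^1=\lambda(b_0)L^0$ with $\lambda(+1)\neq\lambda(-1)$.

Let $U$ and $W_0$ be uniform on $\{0,1\}$, and put
\[
N(b_0,w)=\theta(b_0\mid U{=}0,w)+\lambda(b_0)\,\theta(b_0\mid U{=}1,w).
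\]
For fixed $w$, the affine map from the two parameters $\theta(+1\mid u,w)$ to $N(\cdot,w)$ is invertible, since $\lambda(+1)\neq\lambda(-1)$. Set both parameters to $1/2$ for $w=0$. For small $\nu>0$, we can choose them in $(0,1)$ for $w=1$ so that $N(\cdot,1)=(1+\nu)N(\cdot,0)$.

The two models differ only in the CPT of $Y$. In the first, $Y$ is always uniform. In the second, $Y$ is uniform except at $\x$, where $\theta(y\mid\x,w)=1/2+\delta_w$ with $\delta_1>0$ small and $\delta_0=-(1+\nu)\delta_1$. At $\X=\x$, the observational probabilities differ by
\[
\pm\tfrac14L^0(\z,\x\mid b_0)\sum_w\delta_wN(b_0,w)=0,
\]
and elsewhere they are equal by construction. The causal effects differ by $(\delta_0+\delta_1)/2\neq0$.
\end{proof}

\subsection{The Separation Result}
\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Use the graph at the end of Section~\ref{sec:one}. All its observed variables are ancestors of $Y$, and they form a single c-component: they are connected through shared hidden parents. They therefore form a hedge for $\Pr_\X(Y)$ together with $\{Y\}$. An effect with a hedge is unidentifiable when there are no constraints~\citep{shpitser06,huang06}.

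Now let $U$ be binary, and suppose the attachment absorbs $\eta_1$ with constant $c$. By Proposition~\ref{prop:ladder}(a), it suffices to show that $\eta_1$ is constant. Fix $r_1$. Normalize $\theta(t_i)\theta(x_i'\mid t_i,\dots)$ to a distribution on $T_i$, and let $K_i^u(s_i\mid s_{i-1})$ be the average of $\theta(s_i\mid u,t_i)$ under it. The normalizing constants are positive and do not depend on $u$. With $f_i=\log(K_i^1/K_i^0)$, equation~\eqref{eq:absorb} becomes
\[
f_1(s_1,s_3)+f_2(s_2,s_1)+f_3(s_3,s_2)=c+\eta_1(r_1).
\]
By additivity, $f_i=\phi_i(s_i)-\phi_{i-1}(s_{i-1})+c_i$ for some functions $\phi_i$ and constants $c_i$ whose sum is $c+\eta_1(r_1)$.

Both $K_i^0$ and $K_i^1$ are distributions on $S_i$, so for each $s_{i-1}$ some $s_i$ has $f_i\leq0$. Taking $s_{i-1}$ to minimize $\phi_{i-1}$ gives $c_i\leq\min\phi_{i-1}-\min\phi_i$. Summing around the triangle gives $\sum_ic_i\leq0$. The same argument with maxima gives $\sum_ic_i\geq0$. Hence $\eta_1(r_1)=-c$ for every $r_1$.
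\end{proof}

\subsection{The Reduction}
\begin{proof}[Proof of Proposition~\ref{prop:scoped}]
Given a finite set of tiles with horizontal and vertical compatibility relations, it is undecidable whether they tile some finite torus~\citep{gurevich72}. Let $D=\{a,a',b,b'\}$. For each $i\in\{a,a'\}$ and $j\in\{b,b'\}$, use symbols of scope $\{i,j\}$ to encode a tile $t_{ij}$. The guards $N_a,N_{a'}$ have scope $\{a,a'\}$, and the guards $N_b,N_{b'}$ have scope $\{b,b'\}$. The formula says that the encodings are valid and that, for all such $i$ and $j$:
\begin{align*}
N_{a'}&\Rightarrow t_{a'j}\text{ fits to the right of }t_{aj}, &
N_{a}&\Rightarrow t_{aj}\text{ fits to the right of }t_{a'j},\\
N_{b'}&\Rightarrow t_{ib'}\text{ fits above }t_{ib}, &
N_{b}&\Rightarrow t_{ib}\text{ fits above }t_{ib'}.
\end{align*}
In a solution, each element of $\Omega_a$ has a successor in $\Omega_{a'}$ with which it makes $N_{a'}$ true. Likewise, each element of $\Omega_{a'}$ has a successor in $\Omega_a$ with which it makes $N_a$ true. Following successors in the finite disjoint union gives a cycle, whose elements we take as columns. The indices $b,b'$ give a cycle of rows. The functions $t_{ij}$ tile the product of these two cycles.

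Conversely, a tiling of a torus can be repeated to tile $\mathbb Z_{2p}\times\mathbb Z_{2p}$ for some $p\geq2$. Let $\Omega_a,\Omega_b$ be the even residues and $\Omega_{a'},\Omega_{b'}$ the odd ones. Let $N_{a'}$ mean $z_{a'}=z_a+1$ and $N_a$ mean $z_a=z_{a'}+1$, and similarly for $b,b'$. Let $t_{ij}$ be the tile at $(z_i,z_j)$. The guards are nonconstant on their lines because $p\geq2$, so this is a solution.

For the second claim, recall dependency quantified Boolean formulas. Such a formula asks for Boolean functions, each depending on a prescribed subset of some universal Boolean variables, that satisfy a propositional formula at all values of those variables. Deciding this is NEXP-complete~\citep{peterson01}. Take the universal variables as $D$ and the prescribed subsets as scopes. Replace each universal variable $a$ in the formula by a new symbol of scope $\{a\}$, and make it the guard of $a$. When $|\Omega_a|=2$, this symbol must be a bijection onto $\{0,1\}$. The two problems are therefore equivalent.
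\end{proof}

For the attachment of Section~\ref{ssec:encode}, write $\s=(\sigma,z)$, where $\sigma=(s_i)_{i\in C}$ and $z=(s_a)_{a\in D}$. Let $r_e$ be the joint state of the two ports of edge $e$, and let $\eta_e(r_e)$ be the sum of their two functions.

Fix a treatment at which $\Psi^0$ and $\Psi^1$ are positive. Normalize $\theta(h_i)\theta(x_i'\mid h_i,\dots)$ to a distribution on $H_i$, which we call its \emph{posterior}. Define the posterior of $T_i$ from $x_i''$ in the same way. Let $K_i^u(\s,\br)$ be the average of $\theta(s_i\mid u,h_i,t_i)$ under the product of these posteriors, and put $f_i=\log(K_i^1/K_i^0)$. The normalizing constants are positive and do not depend on $u$, so
\begin{equation}
\label{eq:sum}
\log\frac{\Psi^1}{\Psi^0}=\log\frac{\theta(x^*\mid1,\s)}{\theta(x^*\mid0,\s)}+\sum_if_i(\s,\br).
\end{equation}
Let $\pi_i$ be the posterior probability of $H_i=1$. It depends only on $z_{I_i}$ and on the ports of the edges at $i$. Since $H_i$ is binary, we can write $K_i^u(\s,\br)=k^u_{i,\s}(\pi_i)$, where $k^u_{i,\s}$ is an affine function that does not depend on $\br$. Neither posterior depends on $s_i$. Hence $\sum_{s_i}k^u_{i,\s}\equiv1$ along each $i$-line.

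\begin{proof}[Proof of Proposition~\ref{prop:encode}(a)]
Fix a base state $\br^0$ of the ports, and shift each $\eta_e$ so that $\eta_e(r_e^0)=0$. Each $\eta_e$ takes at least three values, since it is a sum of two nonconstant functions of separate variables.

Two edges of $\Gamma^+$ share at most one vertex. For fixed $\s$, additivity applied to \eqref{eq:absorb} and \eqref{eq:sum} therefore gives functions $c_{i,e}$, vanishing at $r_e^0$, with
\begin{equation}
\label{eq:edge}
f_i(\s,\br)-f_i(\s,\br^0)=\sum_{e\ni i}c_{i,e}(\s,r_e),\qquad
c_{i,e}+c_{j,e}=\eta_e\quad\text{for }e=\{i,j\}.
\end{equation}

\medskip\noindent\emph{Step 1: if $f_i(\s,\br)-f_i(\s,\br^0)=\phi(\br)$ for all $\s$ on some $i$-line and all $\br$ in some set, then $\phi$ takes at most two values on that set.}
Put $w_\s=e^{f_i(\s,\br^0)}$, so that $k^1_{i,\s}(\pi_i)=w_\s e^{\phi(\br)}k^0_{i,\s}(\pi_i)$. Summing along the line in two ways gives
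\[
e^{\phi(\br)}=\sum_{s_i}w_\s^{-1}k^1_{i,\s}(\pi_i),\qquad
e^{-\phi(\br)}=\sum_{s_i}w_\s\,k^0_{i,\s}(\pi_i).
\]
Both right-hand sides are affine in $\pi_i$. If $\phi$ took three values, their product would equal $1$ at three distinct points, and hence identically. Both would then be constant, a contradiction.

Letting only $r_e$ vary, we obtain the following consequence:
\begin{equation}
\label{eq:alone}
\text{there is no $i$-line on which $c_{i,e}(\s,\cdot)=\eta_e$ for all $\s$.}
\end{equation}

\medskip\noindent\emph{Step 2: for each main vertex $v$ and each $z$, we can write
\begin{equation}
\label{eq:sign}
c_{v,e}(\sigma,z,r_e)=\epsilon_v(\sigma,z)\,\tau_{v,e}(z,r_e)\qquad\text{for all }e\ni v,
\end{equation}
where $\epsilon_v(\cdot,z)$ is nonconstant and takes values in $\{-1,0,1\}$.}
Fix $v$ and $z$. If $e=\{v,j\}$ with $j\in C$, then $c_{v,e}(\cdot,z,\cdot)\not\equiv0$, since otherwise $j$ would violate \eqref{eq:alone}. There are at least three such edges: two in $\Gamma$ and the pendant edge. For each of them, $\pi_v$ changes under some change of $r_e$ alone from $\br^0$.

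For each $\sigma$, we have $e^{f_v}=M_\sigma(\pi_v)$, where $M_\sigma$ is a ratio of affine functions and $\pi_v$ does not depend on $\sigma$. Such a ratio is either constant or an invertible fractional linear map. If it is constant, put $\epsilon_v(\sigma,z)=0$. Fix some $\sigma_0$ for which it is invertible, and put $\tau_{v,e}=c_{v,e}(\sigma_0,z,\cdot)$.

Let $M_\sigma$ also be invertible. By \eqref{eq:edge},
\[
A:=M_{\sigma_0}(\pi_v)=A^0\prod_{e\ni v}a_e(r_e),\qquad B:=M_\sigma(\pi_v)=B^0\prod_{e\ni v}b_e(r_e),
\]
where all factors are positive and $a_e(r_e^0)=b_e(r_e^0)=1$. By injectivity, $a_e(r_e)=1$ iff $b_e(r_e)=1$, and at least three of the functions $a_e$ are nonconstant. Since $B$ is an invertible fractional linear function of $A$,
\begin{equation}
\label{eq:mobius}
\alpha AB+\beta A+\gamma B+\delta=0\quad\text{for constants with }\alpha\delta\neq\beta\gamma.
\end{equation}
Take any edge $e_1$ and any state of its ports at which $a_{e_1}\neq1$. Choose two further edges $e_2,e_3$ and states with the same property. Write $a_k,b_k$ for the values of $a_{e_k},b_{e_k}$ at these states, and keep all other ports at their base states. Let $\nabla_k^\mu$ be the linear operation that evaluates a function at the chosen state of $e_k$ and subtracts $\mu$ times its value at $r^0_{e_k}$. Applying $\nabla_1^{1}\nabla_2^{a_2}\nabla_3^{b_3}$ to \eqref{eq:mobius} annihilates the last three terms and leaves
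\[
\alpha\,(a_1b_1-1)\,a_2(b_2-1)\,b_3(a_3-1)=0.
\]
So if $\alpha\neq0$, then $b_1=1/a_1$. If $\alpha=0$, then $\gamma\neq0$. Applying $\nabla_1^{a_1}\nabla_2^1$ in this case gives $\gamma(b_1-a_1)(b_2-1)=0$, so $b_1=a_1$. The edge $e_1$ and its state were arbitrary. Hence either $b_e=1/a_e$ for all $e$, or $b_e=a_e$ for all $e$. This proves \eqref{eq:sign}.

If $\epsilon_v(\cdot,z)$ were constant, it would equal $1$. Then $\phi=\sum_e\tau_{v,e}$, which takes at least three values, would contradict Step~1.

\medskip\noindent\emph{Step 3: for each $z$, the functions $\epsilon_v$ define a proper $3$-coloring of $\Gamma$.}
Let $e=\{v,v'\}$ be an edge of $\Gamma$. Evaluating \eqref{eq:edge} and \eqref{eq:sign} at a state with $\eta_e(r_e)\neq0$ gives
\[
\mu\,\epsilon_v(\cdot,z)+\mu'\epsilon_{v'}(\cdot,z)\equiv1
\]
for some numbers $\mu,\mu'$. Both are nonzero, because both functions are nonconstant. So each function is an injective affine image of the other. They cannot take three values: an affine bijection of $\{-1,0,1\}$ fixes $0$, and the equation fails at a common zero. Thus they take two values each and have the same level sets. The equation also excludes $\epsilon_{v'}=\pm\epsilon_v$.

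Since $\Gamma$ is connected, all main vertices induce the same partition of the states $\sigma$ into two classes. Up to sign, the values of $\epsilon_v$ on the two classes are $(1,0)$, $(0,1)$ or $(1,-1)$. Call this pattern the color of $v$ at $z$. Adjacent vertices have different colors.

\medskip\noindent\emph{Step 4: the coloring is scoped.}
For the pendant edge $e=\{v,\hat v\}$, the function $c_{v,e}=\eta_e-c_{\hat v,e}$ depends on $z$ only through $z_{A(v)}$. At every $z$ it is not identically zero, by Step~2. So by \eqref{eq:sign}, it determines $\epsilon_v(\cdot,z)$ up to sign. Since $A(o)=\emptyset$, the partition in Step~3 does not depend on $z$, and we order its two classes once and for all. The color of each $v$ then depends only on $z_{A(v)}$.

Suppose that $g(a)$ has constant color on an $a$-line. The color of $o$ is constant and different from it. So one of these two vertices, say $v$, has color $(1,0)$ throughout the line or color $(0,1)$ throughout the line. Choose $\sigma$ in the class where this pattern vanishes. For $e=\{a,v\}$, we get $c_{v,e}(\sigma,z,\cdot)=0$, and hence $c_{a,e}(\sigma,z,\cdot)=\eta_e$, along the whole line. This contradicts \eqref{eq:alone}. So $\Gamma$ has a scoped coloring, and the system has a solution.
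\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:encode}(b)]
Take a scoped coloring with colors $0,1,2$ in which $o$ has color $2$. Extend it to a proper coloring of $\Gamma^+$ as follows. Give $\hat v$ the color of $v$ plus one modulo~$3$. Give $a$ the color in $\{0,1\}$ that $g(a)$ does not have.

The variables in $\sigma$ are binary. Let $\chi_0(\sigma)$ and $\chi_1(\sigma)$ be the indicators of even and odd parity, and let $\chi_2=\chi_0-\chi_1$. Put $\epsilon_i(\sigma,z)=\chi_k(\sigma)$ when $i$ has color $k$ at $z$. The identities
\[
1=\chi_0+\chi_1=2\chi_0-\chi_2=2\chi_1+\chi_2
\]
give, for each edge $e=\{i,j\}$, coefficients with $\mu_{i,e}(z)\epsilon_i+\mu_{j,e}(z)\epsilon_j=1$.

The coefficient $\mu_{i,e}$ depends only on $z_{I_i}$. This is immediate for main vertices. For a pendant vertex, both colors on its edge are determined by $z_{I_i}$. For an index vertex $a$, the coefficient is always $1$ on the edge to $g(a)$ and always $2$ on the edge to $o$. Hence $\tau_i=\sum_{e\ni i}\mu_{i,e}\eta_e$ is a function of the observed parents of $X_i'$, and
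\[
\sum_i\epsilon_i\tau_i=\sum_e\eta_e.
\]
It suffices to make each $f_i-\epsilon_i\tau_i$ a function of $\s$ alone, since a positive CPT for $X^*$ can cancel any such function in \eqref{eq:sum}.

On each $i$-line, $\epsilon_i$ takes exactly two values. For $i\in C$ this follows from parity, and for $i\in D$ from the guard condition. Call the line \emph{signed} if these values are $\pm1$, and \emph{unsigned} if they are $0,1$. The kind of line is determined by $z_{I_i}$. Let $J$ be the set of states of $S_i$ at which $\epsilon_i=1$. The kind and the set $J$ together form an \emph{instruction}, which is a function of the observed parents of $X_i''$. There are four possible instructions for $i\in C$. There are $2^{|\Omega_a|}-2$ for an index vertex $a$, whose lines are all unsigned. We identify the states of $T_i$ with these instructions.

Given an instruction and a number $p\in(0,1)$, let $S_i$ be uniform within $J$ and within its complement, with the following probability of lying in $J$:
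\begin{center}
\begin{tabular}{lcccc}
\toprule
& $U=0$ & $U=1$ & ratio on $J$ & ratio off $J$\\
\midrule
signed & $1-p$ & $p$ & $p/(1-p)$ & $(1-p)/p$\\
unsigned & $p$ & $(1+p)/2$ & $(1+p)/(2p)$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
Fix a constant $\kappa$ with $\kappa e^{\tau_i}>1$ everywhere. Define $p_i\in(0,1)$ by $p_i/(1-p_i)=e^{\tau_i}$ in the signed case, and by $(1+p_i)/(2p_i)=\kappa e^{\tau_i}$ in the unsigned case. Then $p_i$ is a function of the observed parents of $X_i'$. If $K_i^u$ is the distribution in the table at $p=p_i$, then $f_i-\epsilon_i\tau_i$ depends only on $\s$.

It remains to realize these $K_i^u$ by positive CPTs. Make $H_i$ and $T_i$ uniform. Any positive posterior is then obtained by using it as the probability of $x_i'$ or $x_i''$. Choose $\delta>0$ so that all values of $p_i$ lie in $(\delta,1-\delta)$. Let the two states of $H_i$ stand for $p=\delta$ and $p=1-\delta$, and choose the posterior under which $p$ has mean $p_i$. Let $P_{t}(\cdot\mid u,h)$ be the positive distribution that the table assigns to instruction $t$ and state $h$, and let $\bar P$ be its average over $t$.

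For the posterior of $T_i$, mix the point mass at the required instruction with the uniform distribution, with weights $1-\nu$ and $\nu$. Set
\[
\theta(s_i\mid u,h,t)=\frac{P_t(s_i\mid u,h)-\nu\bar P(s_i\mid u,h)}{1-\nu}.
\]
This is a positive CPT for small $\nu>0$. Averaging over the posterior of $T_i$ returns $P_t$ for the required instruction. The probabilities in the table are affine in $p$, so averaging over the posterior of $H_i$ gives the required $K_i^u$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:undec} and~\ref{thm:nexp}]
Given a scoped system, build the causal graph of Section~\ref{ssec:encode}. Let $\CC$ declare as binary any set of variables that contains $U$ and all $H_i$, and contains no $S_a$ or $T_a$ with $a\in D$. If $\Pr_\X(Y)$ is unidentifiable, then the system has a solution, by Propositions~\ref{prop:ladder}(a) and~\ref{prop:encode}(a). If the system has a solution, then two models with positive CPTs witness unidentifiability, by Propositions~\ref{prop:encode}(b) and~\ref{prop:ladder}(b). Theorem~\ref{thm:undec} follows from Proposition~\ref{prop:scoped} with $|D|=4$, using the smallest and the largest choice of $\CC$.

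If all variables are declared binary, the same propositions show that the effect is unidentifiable iff the system has a solution with all $|\Omega_a|=2$. Note that $T_a$ then needs $2^2-2=2$ states. This proves coNEXP-hardness. For the upper bound, the existence of two binary models with the same positive $\Pr(\V)$ and different $\Pr_\x(\y)$ is an existential sentence over the reals of exponential size. Such sentences are decidable in space polynomial in their size~\citep{canny88}.
\end{proof}

\subsection{The Decidable Cases}
\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Once the states of all variables are fixed in both models, unidentifiability is an existential sentence over the reals, and so is decidable. Enumerating the numbers of states proves the last claim. For the first claim, it suffices to bound computably the numbers of states in some pair of models that witnesses unidentifiability of $\Pr_\x(\y)$.

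Take any witnessing pair, and process the unconstrained variables in topological order. When we reach $Z$, the number $N$ of instantiations $\mathbf p$ of its parents is already bounded. Consider weights $w(z)\geq0$ such that $\sum_zw(z)\theta(z\mid\mathbf p)=1$ for all $\mathbf p$. Replace $\theta(z\mid\mathbf p)$ by $w(z)\theta(z\mid\mathbf p)$, and delete the states of weight zero. This gives a model whose joint distribution is the old one times $w(z)$. Its observational and interventional probabilities are linear in $w$, except that $\Pr_\x$ is unchanged if $Z$ is a treatment whose state in $\x$ is kept. We use the fact that a system of $M$ linear equations with a nonnegative solution has one with at most $M$ nonzero entries. The systems below have the solution $w\equiv1$.

Suppose all observed variables are constrained, with $N_\V$ joint states. Then $Z$ is hidden. Reweight each model separately, adding equations that preserve all $\Pr(\bv)$ and $\Pr_\x(\y)$. At most $N+N_\V+1$ states of $Z$ remain.

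Suppose instead that all hidden variables are constrained. Then $Z$ is observed. Use the same weights in both models. Require normalization and preservation of $\Pr_\x(\y)$ in each, and require weight $1$ for the state of $Z$ in $\x$ or $\y$, if there is one. Both observational distributions are multiplied by $w(z)$, so they remain equal and are positive on the remaining states. At most $2N+3$ states of $Z$ remain.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:calculus}]
Enumerating the derivations of such a calculus would enumerate the identifiable instances that have no CSIs. The unidentifiable ones are enumerable by Theorem~\ref{thm:dec}. Identifiability would then be decidable, contradicting Theorem~\ref{thm:undec}.
\end{proof}

\end{document}
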